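# Price Based Protocols for Fair Resource Allocation: Convergence in Nearly Logarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous time, price based protocols that allocate $m$ resources among $n$ agents with Leontief utilities. Let $\rho$ bound $n$, $m$, and the ranges of the capacities and the Leontief coefficients. Goel and Nazerzadeh gave an MIMD (multiplicative increase, multiplicative decrease) protocol whose equilibrium is an $O(\log\rho)$ approximation to all canonical welfare functions at once, and proved that at unit rate it converges in time $O(n\log\rho)$.

We keep their update rule and change the prices. From any initial allocation with entries at most $\rho^2$, the new protocol reaches its unique equilibrium exactly in time $O(\log\rho+\log n\log\log\rho)$, and the approximation ratio is still $O(\log\rho)$. For each fixed $\varepsilon\in(0,1]$, a variant converges in time $O(\log\rho)$ with ratio $O(\log^{1+\varepsilon}\rho)$. Every protocol that moves no faster than MIMD needs time $\Omega(\log\rho)$ in the worst case. Each resource computes its prices from $O(\log\rho)$ aggregate counters.

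## 1 Introduction

A planner who divides shared resources must balance total utility against equality, and no single welfare function settles this balance. One way around the choice is to find an allocation that is approximately optimal for every reasonable welfare function. Cho and Goel [3] showed that local prices can support such an allocation. Goel and Nazerzadeh [9] showed that agents who respond to these prices reach it from an arbitrary state. Their analysis settles the agents one at a time, so their bound grows linearly with the number of agents.

In this paper we design prices under which the same agents converge in nearly logarithmic time. We first define the problem, then state our results and discuss earlier work.

### Problem description

Resource $j$ has capacity $c_j\in[1,c_{\max}]$. Agent $i$ uses a nonempty set $S_i$ of resources, and needs $a_{ij}x_i$ units of resource $j$ to obtain utility $x_i$. Here $a_{ij}\in[a_{\min},1]$ for $j\in S_i$, and $a_{ij}=0$ otherwise. An allocation $\mathbf x\ge0$ is *feasible* if $\sum_i a_{ij}x_i\le c_j$ for all $j$. Let
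$$\rho=\max\{4,\,n,\,m,\,c_{\max},\,1/a_{\min}\}.$$
A function $U$ is *canonical* if it is symmetric, concave and non-decreasing, and $U(0)=0$.

**Definition 1.** A feasible allocation $\mathbf x$ is *$\alpha$-fair* if $U(\mathbf y)\le\alpha U(\mathbf x)$ for every feasible $\mathbf y$ and every canonical $U$.

**Price based protocols.** We use the model of [9]. Resource $j$ quotes a price $l_j^i$ to agent $i$. Apart from the global parameters $n$ and $\rho$, this price depends only on $c_j$ and on the utilities and coefficients of the users of $j$. Agent $i$ reacts only to $x_i$ and to its total price $w_i=\sum_j a_{ij}l_j^i$.

Let $\delta=1/(2n)$. The *MIMD rule* with rate $\gamma$ is
$$\frac{dx_i}{dt}=\gamma\, s_i\max\{x_i,\delta\},\qquad s_i\in\begin{cases}\{1\},&w_i<1,\\ [-1,1],&w_i=1,\\ \{-1\},&w_i>1.\end{cases}\tag{1}$$
Our prices vanish when $x_i\le\delta$, so this is the primal rule of [9], read as a differential inclusion at its discontinuity.

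A *trajectory* is an absolutely continuous function satisfying (1) almost everywhere. Trajectories exist for all time when the prices are continuous [6]. Our results hold for every trajectory, including any that takes $s_i=0$ at $w_i=1$. An *equilibrium* is an allocation with $w_i=1$ for all $i$.

We assume that the initial allocation lies in $[0,\rho^2]^n$. This box contains every feasible allocation and every initial state allowed in [9].

### Our Results

The main theorem of [9], applied to the MIMD rule, gives an $O(\log\rho)$-fair equilibrium in time $O(\gamma^{-1}n\log\rho)$. To our knowledge, this is the best previous bound. We define *layered protocols*, which combine (1) with new prices, and prove the following.

1. A layered protocol reaches a unique $O(\log\rho)$-fair equilibrium in time $O(\gamma^{-1}(\log\rho+\log n\log\log\rho))$ (Theorem 6). When $\rho$ is polynomial in $n$ and $\gamma=1$, the bound falls from $O(n\log n)$ to $O(\log n\log\log n)$.

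2. For each fixed $\varepsilon\in(0,1]$, a layered protocol reaches a unique $O(\log^{1+\varepsilon}\rho)$-fair equilibrium in time $O(\gamma^{-1}\log\rho)$, with a constant depending on $\varepsilon$ (Theorem 6).

3. As functions of $\rho$, the fairness ratio in the first result is optimal, and the time in the second is optimal among protocols with the speed limit of (1) (Section 3). Some speed limit is needed for a time bound to be meaningful, since otherwise time can be rescaled.

We also make partial progress on two questions of [9]. A resource needs only $O(\log\rho)$ sums over its users, rather than their individual utilities. The upper bounds also extend to concave Leontief utilities whose demands lie between two linear functions (Section 4).

Our prices and equilibrium differ from those of [9], and we claim no improved bound for the truncated prices used there. All our results are in continuous time, and we have not optimized constants.

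### Related Work

Simultaneous approximation of fairness objectives was developed by Kumar and Kleinberg [12] and by Goel and Meyerson [8]. The idea of sharing capacity among logarithmically many scales comes from this line of work. Cho and Goel [3] introduced truncated prices and gave a distributed algorithm with $O(\log^2\rho)$ iterations, which must start from a prescribed state. Our fairness proof borrows their use of prices capped at one as a dual certificate. Recent work on majorization in online allocation includes [2].

Exponential prices are standard in packing algorithms [14], and potential functions for rate control go back to Kelly, Maulloo and Tan [11]. Garg and Young [7] analyze an MIMD protocol for weighted throughput. Polylogarithmic convergence from arbitrary states is known for packing linear programs, by Awerbuch and Khandekar [1], and for a fixed isoelastic welfare function, by Marašević, Stein and Zussman [13]; see also [5]. Those algorithms approximate one objective chosen in advance. Our feasibility argument resembles theirs. Finite time convergence of signed gradient flows was studied by Cortés [4].

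This paper adds two ingredients. The first is a price function that is fair for all canonical objectives and has a convex potential in the logarithms of the utilities. The second is a correction to this potential that accounts for agents far from equilibrium.

## 2 Layered Protocols

We split each resource into logarithmically many layers, one for each scale of utility. An agent loads, and pays for, only the layers below its own utility. By rescaling time, we take $\gamma=1$ in all proofs.

### 2.1 The Prices

Fix $\varepsilon\in[0,1]$, and write $z_+=\max\{z,0\}$. Let
$$L=\lceil5\ln\rho\rceil,\qquad K=700L,\qquad \Gamma=eL^{\varepsilon},\qquad V=16\ln L,$$
$$\kappa(z)=\min\{z_+,1\}\;e^{z/L}\;\min\{e^{z/16},L\}^{\varepsilon},\qquad \psi(z)=\int_0^z\kappa(s)\,ds .$$
Both functions vanish for $z\le0$, including $z=-\infty$. We describe an allocation by the vector $\mathbf u$ with $u_i=\ln(x_i/\delta)$.

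**Layered protocol with parameter $\varepsilon$.** For $r=0,\dots,L-1$, let $b_r=\delta e^r$ and $A_{ijr}=Kb_ra_{ij}/c_j$. The congestion and the price of *layer* $(j,r)$ are
$$\Lambda_{jr}=\sum_iA_{ijr}\,\psi(u_i-r),\qquad q_{jr}=e^{4L(\Lambda_{jr}-1)}.$$
Resource $j$ quotes
$$l_j^i=\frac1{c_j}\sum_r q_{jr}\,\kappa(u_i-r),$$
and the agents follow (1).

Thus resource $j$ needs only the $L$ sums $\Lambda_{jr}$. If it publishes the numbers $q_{jr}/c_j$, each user can compute its own price.

The function $\kappa$ is continuous and non-decreasing, and has the following properties.

- **(K1)** $\kappa(z)e^{-z/L}$ is non-decreasing.
- **(K2)** $\min\{z_+,1\}\le\kappa(z)\le e^{z/2}\min\{z_+,1\}$, and $\kappa(z)\le\Gamma\min\{z_+,1\}$ for $z\le L$.
- **(K3)** $\kappa(z)e^{-\varepsilon z/16}$ is non-decreasing for $z\le V$.

Hence $\psi$ is convex, $\psi(z)\le z\kappa(z)$, $\psi(z)\le2e^{z/2}$, and $\psi(z)\ge z^2/2$ on $[0,1]$.

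Since $L\ge7$, we have $K\le e^{2L}$ and $L\Gamma\le e^L$. Together with $2nm\le\rho^3\le e^L$, the latter gives
$$mL\,\Gamma e^{-2L}\le\delta.\tag{2}$$

**Definition 2.** An allocation is *regular* if $\mathbf u\in[0,L]^n$ and $\Lambda_{jr}\le3$ for every layer.

Since $\delta e^L\ge\rho^2$, every permitted initial state has $u_i\le L$ for all $i$.

**Lemma 1 (Feasibility).** *A trajectory that starts with all $u_i\le L$ is regular from time $L+1$ onward. Every regular allocation is feasible.*

*Proof.* Let $\eta=e^{-2L}$. If $\Lambda_{jr}>2$, $j\in S_i$ and $u_i\ge r+\eta$, then
$$w_i\ge\rho^{-2}e^{4L}\eta>1.\tag{3}$$
If $u_i\ge L$ and $j\in S_i$, then $\Lambda_{j,L-1}\ge Kb_{L-1}\rho^{-2}\psi(1)\ge K/(2e)>2$, so $w_i>1$. If $u_i\le0$, then $w_i=0$. Therefore $\mathbf u\in[0,L]^n$ from time $1$ onward.

Fix a layer and put $\hat\Lambda=\sum_iA_{ijr}\psi(\max\{u_i-r,\eta\})$. We have $\sum_iA_{ijr}\le Ke^L/2$ and $\psi(\eta)\le2\eta^2$, so $\Lambda_{jr}\le\hat\Lambda\le\Lambda_{jr}+1$.

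While $\hat\Lambda>3$, inequality (3) applies. For every user of $j$, the quantity $\max\{u_i-r,\eta\}$ then falls at unit speed until it equals $\eta$, and stays there. So $\hat\Lambda$ cannot rise above $3$ once it is at most $3$. It also cannot exceed $3$ throughout $[1,L+1]$, since it would then end at a value of at most $1$. This proves the first claim.

Now let $\mathbf u$ be regular. If $u_i\le0.4$, then $x_i\le3\delta/2$. Otherwise choose $r$ with $u_i-r\in(0.4,1.4]$. Since $\psi(0.4)\ge0.08$, we get $x_i\le e^{1.4}b_r\le51\,b_r\psi(u_i-r)$. Thus
$$\sum_ia_{ij}x_i\le\frac34+\frac{51c_j}{K}\sum_r\Lambda_{jr}\le\frac34+\frac{153}{700}c_j\le c_j.\qquad\square$$

### 2.2 Properties

In a regular allocation, agents far above a layer carry little weight in it.

**Lemma 2.** *In a regular allocation, every layer satisfies*
$$\sum_{i:\,u_i\ge r+1}A_{ijr}\,e^{3(u_i-r)/4}\le122 .$$

*Proof.* For an integer $z\ge1$, consider the agents with $z\le u_i-r<z+1$. If there are any, then $r+z-1\le L-1$, and each adds at least $e^{z-1}A_{ijr}/2$ to $\Lambda_{j,r+z-1}\le3$. Their coefficients $A_{ijr}$ therefore sum to at most $6e^{1-z}$. Finally, $\sum_{z\ge1}6e^{1-z}e^{3(z+1)/4}<122$. $\square$

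Let $\lambda_{jr}=q_{jr}/(Kb_r)$. Define the *price curve* of agent $i$ and the *potential* by
$$W_i(v)=\sum_{j,r}A_{ijr}\lambda_{jr}\,\kappa(v-r),\qquad F(\mathbf u)=\frac1{4L}\sum_{j,r}\lambda_{jr}-\sum_iu_i .$$
In $W_i(v)$, the layer prices are held at their current values while $v$ varies. Thus $W_i$ is non-decreasing and $w_i=W_i(u_i)$.

The potential is convex and continuously differentiable, and its gradient $\mathbf g$ has entries $g_i=w_i-1$. From time $1$ onward we have $du_i/dt=s_i$, so almost everywhere
$$dF/dt=-\|\mathbf g\|_1.\tag{4}$$

Let $\mathbf u^*$ minimize $F$ over $[0,L]^n$. We saw that $g_i<0$ when $u_i\le0$, and that $g_i>0$ when $u_i\ge L$. So $\mathbf u^*$ is an interior point, and hence an equilibrium. Lemma 1, applied to the constant trajectory, shows that it is regular. A star will mark quantities evaluated at $\mathbf u^*$.

For $\mathbf u\in[0,L]^n$, let $\underline u_i$ and $\bar u_i$ be the smaller and the larger of $u_i$ and $u_i^*$. Define
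$$d_i=u_i-u_i^*,\qquad G=F(\mathbf u)-F(\mathbf u^*),\qquad \Delta_i(v)=|W_i^*(v)-1|,$$
$$h_i=\int_{\underline u_i}^{\bar u_i}\Delta_i(v)\,dv,\qquad B_{jr}=(\lambda_{jr}-\lambda_{jr}^*)(\Lambda_{jr}-\Lambda_{jr}^*)\ge0,\qquad E=\sum_ih_i+\sum_{j,r}B_{jr}.$$
Integrating the price curves gives
$$\sum_ih_i=\sum_{j,r}\lambda^*_{jr}(\Lambda_{jr}-\Lambda^*_{jr})-\sum_id_i,$$
and therefore
$$E=\sum_{j,r}\lambda_{jr}(\Lambda_{jr}-\Lambda^*_{jr})-\sum_id_i=\sum_i\int_{u_i^*}^{u_i}(W_i(v)-1)\,dv.\tag{5}$$

By convexity of the exponential, each layer satisfies $\lambda^*(\Lambda-\Lambda^*)\le(\lambda-\lambda^*)/(4L)\le\lambda(\Lambda-\Lambda^*)$. By (K1) and $W_i^*(u_i^*)=1$, we have $\Delta_i(v)\ge|v-u_i^*|/(2L)$ on $[0,L]$. Using also the monotonicity of $W_i$, we obtain
$$h_i\ge\frac{d_i^2}{4L},\qquad\sum_ih_i\le G\le E\le\sum_ig_id_i.\tag{6}$$
Every equilibrium lies in $[0,L]^n$ and has $\mathbf g=0$. By (6), $\mathbf u^*$ is the only one.

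**Theorem 3.** *The equilibrium of the layered protocol is $O(\log^{1+\varepsilon}\rho)$-fair.*

The proof is in Appendix B.

### 2.3 Convergence time analysis

By (4) and (6), $G$ decays at relative rate at least $1/\|\mathbf d\|_\infty$. This can be as small as $1/L$, because some agents may be far from equilibrium. We show that such agents see nearly correct prices on all but the top part of the interval $[\underline u_i,\bar u_i]$. We then add a term to the potential that records their progress.

Let $\nu_i=W_i(\bar u_i-1)-W_i(\bar u_i-2)\ge0$.

**Lemma 4 (Price errors).** *There are $\beta\in(0,1/16]$ and $R\ge3$ with the following property. Let $\mathbf u$ be regular, and let $I=\{i:|d_i|>R\}$. Then there are numbers $\xi_i\ge0$, $i\in I$, such that*
$$|W_i(v)-W_i^*(v)|\le\beta\,\xi_i\,e^{-2\beta(\bar u_i-R-v)}\quad\text{for all }v\le\bar u_i-R,\tag{7}$$
$$\sum_{i\in I}\xi_i\le\frac15\Big(E+\sum_{i\in I}\nu_i\Big).\tag{8}$$
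*If $\varepsilon=0$, then $\beta=1/16$ and $R=O(\log L)$. If $\varepsilon>0$, then $\beta$ and $R$ depend only on $\varepsilon$.*

*Proof.* Take $\beta=1/16$ if $\varepsilon=0$, and $\beta=\varepsilon/32$ otherwise. Let $R\ge3$ be the least number such that
$$e^{2\beta R}\ge5(6000+1/\beta)/\beta$$
and, in the case $\varepsilon=0$, also $R\ge V$.

*Step 1: the equilibrium curve.* We claim that every $i\in I$ satisfies
$$W_i^*(\bar u_i-1)\le2Lh_i,\qquad W_i^*(\bar u_i-1)-W_i^*(\bar u_i-2)\le h_i.\tag{9}$$

Suppose $d_i>0$. Integrating over $[\bar u_i-1,\bar u_i]$ gives $h_i\ge W_i^*(\bar u_i-1)-1$. Since $W_i^*(\bar u_i-2)\ge1$, the second bound follows. By (K1), $W_i^*(\bar u_i-1)\ge e^{1/L}$. Hence $h_i\ge(1-e^{-1/L})W_i^*(\bar u_i-1)$, which gives the first bound.

Suppose $d_i<0$. Then $W_i^*(\bar u_i-1)\le1\le2Lh_i$ by (6). Integrating over $[\bar u_i-3,\bar u_i-2]$ gives $h_i\ge1-W_i^*(\bar u_i-2)$, which implies the second bound.

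*Step 2: a weighted sum of errors.* For $i\in I$, let
$$X_i=\sum_{j}\sum_{r\le\bar u_i-2}A_{ijr}\,|\lambda_{jr}-\lambda_{jr}^*|\,e^{(\bar u_i-r)/4}.$$
For every $s\in(0,1]$,
$$|\lambda_{jr}-\lambda_{jr}^*|\le s\lambda_{jr}^*+8LB_{jr}/s .$$
Indeed, if the left side exceeds $s\lambda_{jr}^*$, then $4L|\Lambda_{jr}-\Lambda_{jr}^*|=|\ln(\lambda_{jr}/\lambda_{jr}^*)|\ge s/2$.

Apply this with $s=e^{-(\bar u_i-r)/4}$. Since $\kappa(\bar u_i-1-r)\ge1$ for $r\le\bar u_i-2$, we get
$$X_i\le W_i^*(\bar u_i-1)+8L\sum_j\sum_{r\le\bar u_i-2}A_{ijr}\,e^{(\bar u_i-r)/2}B_{jr}.$$
Sum over $I$, and bound the first terms by (9). Each $\bar u_i$ is a coordinate of one of the regular vectors $\mathbf u$ and $\mathbf u^*$. So Lemma 2 bounds the total coefficient of $B_{jr}$ by $8L\cdot244$. Thus
$$\sum_{i\in I}X_i\le2000\,L\,E.\tag{10}$$

*Step 3: deep layers.* Fix $i\in I$ and $v\le\bar u_i-R$. Call a layer *deep* if $\bar u_i-r>V$, and *shallow* otherwise. Only layers with $r<v$ contribute to $W_i(v)-W_i^*(v)$. A deep layer with $r<v$ has $\bar u_i-r\ge(V+\bar u_i-v)/2$, and hence
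$$e^{-(\bar u_i-r)/4}\le L^{-2}e^{-(\bar u_i-v)/8}.$$
Also $\kappa(v-r)\le\Gamma\le eL$. So the deep layers contribute at most $(eX_i/L)\,e^{-2\beta(\bar u_i-v)}$ in absolute value.

*Step 4: shallow layers.* If $\varepsilon=0$, shallow layers contribute nothing, because $R\ge V$. If $\varepsilon>0$, their contribution is at most
$$T(v)=\sum_{(j,r)\text{ shallow}}A_{ijr}(\lambda_{jr}+\lambda_{jr}^*)\,\kappa(v-r).$$
By (K3), $T(z)e^{-2\beta z}$ is non-decreasing for $z\le\bar u_i$. With (9), this gives
$$2\beta\,T(\bar u_i-2)\le T(\bar u_i-1)-T(\bar u_i-2)\le\nu_i+h_i.$$
Since $e^{4\beta}\le2$, it follows that $T(v)\le\beta^{-1}(\nu_i+h_i)\,e^{-2\beta(\bar u_i-v)}$.

In both cases, (7) holds with
$$\xi_i=\frac{e^{-2\beta R}}{\beta}\Big(\frac{eX_i}{L}+\frac{\nu_i+h_i}{\beta}\Big).$$
Inequality (8) follows from (10) and the choice of $R$. $\square$

We now correct the potential. Let $\chi(z)=(e^{\beta z}-1)/\beta$. Put $H_i=0$ for $i\notin I$, and
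$$H_i=\int_{\underline u_i}^{\bar u_i-R}\Delta_i(v)\,\chi(\bar u_i-R-v)\,dv\qquad\text{for }i\in I.$$
Let $H=\sum_iH_i$ and $\Psi=RG+H$.

**Lemma 5.** *At almost every time after $L+1$,*
$$\frac{d\Psi}{dt}\le-\frac\beta4\,(G+H).$$

*Proof.* Each $H_i$ is a continuously differentiable function of $u_i$ alone. For $i\in I$, write $z_i=|d_i|-R$. The derivative $H_i'$ has the sign of $d_i$, and
$$|H_i'|=\begin{cases}\displaystyle\int_{u_i^*}^{u_i-R}\Delta_i(v)\,e^{\beta(u_i-R-v)}\,dv,&d_i>R,\\[2ex] \Delta_i(u_i)\,\chi(z_i),&d_i<-R.\end{cases}\tag{11}$$
In both cases $|H_i'|\ge\beta H_i$. In the first case this follows from $e^{\beta z}\ge\beta\chi(z)$. In the second it follows from $\Delta_i(v)\le\Delta_i(u_i)$ on $[u_i,u_i^*]$ and $\int_0^z\chi\le\chi(z)/\beta$.

Let $Z=R\|\mathbf g\|_1+\sum_i|H_i'|$. We first bound the terms $J_i=\int_{u_i^*}^{u_i}(W_i(v)-1)\,dv$ of (5).

*Case $|d_i|\le R$.* Here $J_i\le g_id_i\le R|g_i|$.

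*Case $d_i>R$.* On $[u_i-R,u_i]$ we have $W_i-1\le g_i$. On the subinterval $[u_i-3,u_i-2]$ we have $W_i-1\le g_i-\nu_i$. Using (7) on $[u_i^*,u_i-R]$, we get
$$J_i+\nu_i\le R|g_i|+\int_{u_i^*}^{u_i-R}\Delta_i(v)\,dv+\xi_i\le R|g_i|+|H_i'|+\xi_i.$$

*Case $d_i<-R$.* On $[u_i,u_i^*]$ we have $1-W_i\le-g_i$. On $[u_i^*-1,u_i^*]$ we have $1-W_i\le-g_i-\nu_i$. By (7), $-g_i\le\Delta_i(u_i)+\beta\xi_ie^{-2\beta z_i}$. Since $z_i\le\chi(z_i)$,
$$J_i+\nu_i\le(R+z_i)(-g_i)\le R|g_i|+|H_i'|+\xi_i.$$

Summing over all agents gives $E+\sum_I\nu_i\le Z+\sum_I\xi_i$. By (8),
$$E+\sum_{i\in I}\nu_i\le\frac54Z,\qquad\sum_{i\in I}\xi_i\le\frac Z4.\tag{12}$$

Next we consider how the agents move. An agent $i\in I$ with $g_id_i>0$ moves toward $u_i^*$ at unit speed, so $dH_i/dt=-|H_i'|$. For every other $i\in I$, we claim that $|H_i'|\le\xi_i$.

- If $d_i>R$ and $g_i\le0$, then $\Delta_i(v)\le W_i^*(v)-W_i(v)$ on $[u_i^*,u_i]$.
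- If $d_i<-R$ and $g_i\ge0$, then $\Delta_i(u_i)\le W_i(u_i)-W_i^*(u_i)$.

In either case, the claim follows by substituting (7) into (11). Since $|du_i/dt|\le1$, every $i\in I$ therefore satisfies $dH_i/dt\le-|H_i'|+2\xi_i$. By (4) and (12),
$$\frac{d\Psi}{dt}\le-Z+2\sum_{i\in I}\xi_i\le-\frac Z2.$$
Finally, $Z\ge\frac45E\ge\beta G$ and $Z\ge\beta H$, so $Z\ge\beta(G+H)/2$. $\square$

**Theorem 6.** *Consider the layered protocol with rate $\gamma$ and parameter $\varepsilon\in[0,1]$.*

1. *It has a unique equilibrium. Every trajectory starting in $[0,\rho^2]^n$ reaches this equilibrium and remains there.*
2. *The equilibrium is $O(\log^{1+\varepsilon}\rho)$-fair.*
3. *If $\varepsilon=0$, the convergence time is $O(\gamma^{-1}(\log\rho+\log n\log\log\rho))$. If $\varepsilon>0$, it is $O(\gamma^{-1}\log\rho)$, with a constant depending only on $\varepsilon$.*

*Proof.* Uniqueness was shown in Section 2.2, and part 2 is Theorem 3. We divide a trajectory into five phases.

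**(a)** By Lemma 1, the allocation is regular from time $L+1$ onward. From then on, $G$ and $\Psi$ are non-increasing. Regularity gives $q_{jr},q_{jr}^*\le e^{8L}$, and we have $\chi(L)\le Le^L$. So $G$ and $H$ are at most $e^{O(L)}$, and $\Psi\le Re^{O(L)}$.

**(b)** Since $\psi(z)\le L\kappa(z)$ for $z\le L$, we have $\sum_iw_i\ge\frac1L\sum_{j,r}\lambda_{jr}\Lambda_{jr}$. Hence the layers with $\Lambda_{jr}\ge1/2$ contribute at most $\sum_iw_i$ to $\frac1{4L}\sum_{j,r}\lambda_{jr}$. By (2), the other layers contribute at most $1$. Therefore
$$G\le\sum_iw_i+1+nL\le\|\mathbf g\|_1+2nL.$$
By (4), $dG/dt\le2nL-G$. After a further time $O(L)$, we have $G\le3nL$.

**(c)** Now $G+H\ge\Psi-3RnL$. By Lemma 5, after a further time $O(L/\beta)$ we have $\Psi\le4RnL$.

**(d)** We always have $G+H\ge\Psi/R$. By Lemma 5, after a further time $(4R/\beta)\ln(4n)$ we have $\Psi\le RL$, and hence $G\le L$.

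**(e)** By (6), $G\le\|\mathbf g\|_1\|\mathbf d\|_\infty\le2\sqrt{LG}\,\|\mathbf g\|_1$. While $G>0$, equation (4) gives
$$\frac{d\sqrt G}{dt}\le-\frac1{4\sqrt L}.$$
So $G$ reaches $0$ within a further time $4L$, and stays there. By (6), $\mathbf u=\mathbf u^*$ from then on.

The total time is $O((L+R\log(4n))/\beta)$. The values of $\beta$ and $R$ in Lemma 4 give part 3. $\square$

## 3 Lower Bounds

Two elementary examples show how close Theorem 6 is to optimal. Lower bounds on simultaneous approximation go back to [12, 8]; we include one for completeness.

**Proposition 7.**

1. *For every $n$ and every $\rho\ge\max\{4,n\}$, there are an instance and an initial state from which any protocol with $|dx_i/dt|\le\gamma\max\{x_i,\delta\}$ needs time at least $\gamma^{-1}\ln\rho$ to become feasible.*
2. *There are instances with arbitrarily large $\rho$ in which every $\alpha$-fair allocation has $\alpha\ge\frac14\log_2\rho$.*

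*Proof.* For part 1, take two resources with capacities $1$ and $\rho$, let all $a_{ij}=1$, and start from $x_i=\rho$. Feasibility requires $x_i\le1$. Until then, $\ln x_i$ falls at rate at most $\gamma$.

For part 2, take $n\ge3$ and one resource of capacity $1$, with $a_{i1}=2^{1-i}$. Then $\rho=2^{n-1}$. Let $P_k$ be the sum of the $k$ smallest coordinates, which is a canonical function. Giving $2^{k-2}$ to each agent $i\ge k$, and nothing to the others, is feasible and has $P_k=2^{k-2}$. So an $\alpha$-fair $\mathbf x$ satisfies $x_1+\dots+x_k\ge2^{k-2}/\alpha$ for all $k$. Multiplying by $2^{-k}$ and summing over $k$ gives $n/(4\alpha)\le\sum_i2^{1-i}x_i\le1$. $\square$

## 4 Concave Leontief Utilities

Suppose that agent $i$ needs $\phi_{ij}(x_i)$ units of each resource $j\in S_i$, where $\phi_{ij}$ is convex and $a_{\min}x\le\phi_{ij}(x)\le x$. The utility of a bundle is then a minimum of concave functions, one for each resource. An allocation is feasible if $\sum_{i:j\in S_i}\phi_{ij}(x_i)\le c_j$ for all $j$.

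In layer $r$, replace $a_{ij}$ by
$$a_{ijr}=\frac{\phi_{ij}(e^2b_r)}{e^2b_r}\quad(j\in S_i).$$
Thus $A_{ijr}=Kb_ra_{ijr}/c_j$, and resource $j$ adds $\sum_ra_{ijr}q_{jr}\kappa(u_i-r)/c_j$ to $w_i$.

**Proposition 8.** *Theorem 6 holds for these utilities and prices.*

*Proof.* By convexity, $\phi_{ij}(x)/x$ is non-decreasing. Hence $a_{ijr}\in[a_{\min},1]$ for $j\in S_i$, and $A_{ij,r+z}\ge e^zA_{ijr}$ for integers $z\ge0$. These are the only properties of the coefficients that we use, except at two points.

The first is the feasibility calculation in Lemma 1. The layer chosen there has $x_i\le e^{1.4}b_r$, so $\phi_{ij}(x_i)\le a_{ijr}x_i$, and the calculation stands.

The second is inequality (14) in Appendix B, whose notation we use. By (13), the agents with $y_i\le e^2\min\{x_i^*,\tau\}$ contribute at most $e^2P_k(\mathbf x^*)$ to $\sum_i\theta_iy_i$. For any other agent, each layer contributing to $\theta_i=W_i^*(v_i)$ has $e^2b_r\le y_i$, and so $a_{ijr}y_i\le\phi_{ij}(y_i)$. Thus (14) holds with an extra term $e^2P_k(\mathbf x^*)$, which adds $e^2$ to the fairness ratio. $\square$

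## Open Problems

1. Can one protocol with the speed limit of (1) achieve both time $O(\gamma^{-1}\log\rho)$ and fairness $O(\log\rho)$ on all instances? Theorem 6 does so when $\log n\log\log\rho=O(\log\rho)$.
2. How many rounds does a discrete implementation need?
3. Truncated prices count a heavier user as if its utility equalled that of the agent being charged. With our prices and $\varepsilon=0$, its load on a lower layer still grows logarithmically with its utility. Is the same convergence time possible with exact truncation?

## References

[1] B. Awerbuch and R. Khandekar. Stateless distributed gradient descent for positive linear programs. *SIAM Journal on Computing*, 38(6), 2009.

[2] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg. Majorization minimax optimality: a new analysis paradigm for online resource allocation. arXiv:2612.04735, 2026.

[3] S. Cho and A. Goel. Pricing for fairness: distributed resource allocation for multiple objectives. *Proceedings of STOC*, pages 197–204, 2006.

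[4] J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica*, 42(11), 2006.

[5] J. Diakonikolas, M. Fazel, and L. Orecchia. Fair packing and covering on a relative scale. arXiv:1808.02517, 2018.

[6] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[7] N. Garg and N. E. Young. On-line end-to-end congestion control. *Proceedings of FOCS*, 2002.

[8] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44(4):301–323, 2006.

[9] A. Goel and H. Nazerzadeh. Price based protocols for fair resource allocation: convergence time analysis and extension to Leontief utilities. Preliminary version in *Proceedings of SODA*, 2008.

[10] G. H. Hardy, J. E. Littlewood, and G. Pólya. Some simple inequalities satisfied by convex functions. *Messenger of Mathematics*, 58:145–152, 1929.

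[11] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan. Rate control in communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49:237–252, 1998.

[12] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *Proceedings of FOCS*, 2000.

[13] J. Marašević, C. Stein, and G. Zussman. A fast distributed stateless algorithm for α-fair packing problems. arXiv:1502.03372, 2015.

[14] S. Plotkin, D. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20(2):257–301, 1995.

## A Majorization

Recall that $P_k(\mathbf x)$ is the sum of the $k$ smallest coordinates of $\mathbf x$. We use the following known result.

**Theorem 9** ([10, 8]). *Let $\mathbf x,\mathbf y\ge0$ and $\alpha\ge1$. If $P_k(\mathbf y)\le\alpha P_k(\mathbf x)$ for all $1\le k\le n$, then $U(\mathbf y)\le\alpha U(\mathbf x)$ for every canonical $U$.*

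## B Proof of Theorem 3

The equilibrium $\mathbf x^*$ is regular, and hence feasible. Fix $k$ and a feasible $\mathbf y$.

The function $v\mapsto\sum_i\min\{1,W_i^*(v)\}$ is continuous. It equals $0$ at $v=0$ and $n$ at $v=L$. Choose $v\in[0,L]$ at which it equals $k$, and put
$$\tau=\delta e^v,\qquad v_i=\min\{u_i^*,v\},\qquad\theta_i=W_i^*(v_i)=\min\{1,W_i^*(v)\}.$$
Let $k'$ be the number of agents with $x_i^*\le\tau$. These agents have $\theta_i=1$, so $k'\le k$, and the remaining weights sum to $k-k'$. The remaining agents have $x_i^*>\tau$. Therefore
$$\sum_i\theta_i\min\{x_i^*,\tau\}\le P_k(\mathbf x^*).\tag{13}$$
The weights $\theta_i$ lie in $[0,1]$ and sum to $k$. Using $\theta_i\le W_i^*(v)$ and the feasibility of $\mathbf y$, we get
$$P_k(\mathbf y)\le\sum_i\theta_iy_i\le\sum_{j,r}q_{jr}^*\,\kappa(v-r).\tag{14}$$

By (2), the layers with $\Lambda_{jr}^*<1/2$ contribute at most $\delta\le P_k(\mathbf x^*)$ to the right side.

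Consider a layer with $\Lambda_{jr}^*\ge1/2$. For $z>28$ we have $\psi(z)\le2e^{-7}e^{3z/4}$. By Lemma 2, the agents with $u_i^*-r>28$ contribute at most $244e^{-7}<1/4$ to $\Lambda_{jr}^*$. For $z\le28$ we have $\psi(z)\le28e^{14}\min\{z_+,1\}$. With $C_0=112e^{14}$, it follows that
$$\sum_iA_{ijr}\min\{(u_i^*-r)_+,1\}\ge1/C_0 .$$
By (K2),
$$\kappa(v_i-r)\ge\min\{(u_i^*-r)_+,1\}\cdot\min\{(v-r)_+,1\}\ge\min\{(u_i^*-r)_+,1\}\,\frac{\kappa(v-r)}{\Gamma}.$$
Combining the last two inequalities gives
$$\kappa(v-r)\le C_0\Gamma\sum_iA_{ijr}\,\kappa(v_i-r).$$

Recall that $q_{jr}^*=Kb_r\lambda_{jr}^*$. Also, $\kappa(v_i-r)>0$ implies $b_r\le\min\{x_i^*,\tau\}$. So the layers with $\Lambda_{jr}^*\ge1/2$ contribute to (14) at most
$$C_0\Gamma K\sum_i\min\{x_i^*,\tau\}\sum_{j,r}A_{ijr}\lambda_{jr}^*\,\kappa(v_i-r)=C_0\Gamma K\sum_i\theta_i\min\{x_i^*,\tau\}.$$
By (13),
$$P_k(\mathbf y)\le(1+C_0\Gamma K)\,P_k(\mathbf x^*).$$
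Since $\Gamma K=O(\log^{1+\varepsilon}\rho)$, Theorem 9 completes the proof. $\square$
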